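# A Barrier at $\exp(-k^{2+o(1)})$ for the Optimal Control Method with Predetermined Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Wang derived an optimization method from an optimal control problem (OCP). Its linearized error after $k$ iterations is $\exp(-ck^2)$, and it can be made as small as one likes by lowering the control weight or lengthening the terminal time. We determine how much of this freedom remains if the method must not diverge. Consider convex functions of at least two variables with $L$-Lipschitz Hessian, initial points within distance $D$ of a minimizer, and any predetermined sequence of terminal times and bounded scalar weights. We prove that either the iterates tend to infinity on some smooth strongly convex member of this class, or the relative error on every positive definite quadratic is at least $\exp(-k^{2+o(1)})$. The sequence need not be monotone. The exponent $2$ is exact: an explicit sequence minimizes every function in the class and has error $\exp(-ck^2/\ln^2k)$ at nondegenerate minimizers. If the terminal times are bounded, as in the Levenberg–Marquardt method, the barrier is $\exp(-O(k\ln k))$.

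## I. Introduction

Two demands have shaped the design of minimization algorithms. An algorithm should not diverge from a poor initial point, and it should be fast near the solution. Gradient descent with a small step meets the first demand, and Newton's method meets the second. The usual way to meet both is feedback: the step is regularized according to what is observed at the current iterate. Cubic regularization [3] and gradient regularization [4], [5] work in this way. On convex functions with Lipschitz Hessian and bounded level sets they converge at the rate $O(k^{-2})$, and on strongly convex functions their local order exceeds one. The global rate can be improved further by momentum [6].

Zhang and Wang [1] took another route. They approximated the optimal trajectory of an OCP and obtained an explicit iteration with two parameters, a control weight $R$ and a terminal time $N$, both chosen in advance. In one variable its local convergence constant is $(R/(R+f''(x_*)))^{N+1}$. Their Algorithm 1 uses the terminal times $N,N-1,\dots,0$, so the product of these constants is $\exp(-\Theta(N^2))$. They describe the method as generally free of divergence, and remark that tuning $R$ and $N$ brings it close to Newton's rate. Wang, Xu, Guo and Zhang [2] later proposed the increasing terminal times $N_k=k$. Both analyses rest on local Taylor expansions, so they leave open which tunings are compatible with global convergence.

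The lower bounds known to us do not answer this question. The oracle bounds of [7] allow Newton's local rate. The examples of [8] concern nonconvex functions. The bounds of [10], [11] concern predetermined step sizes for gradient descent. That subject also shows that it is not enough to examine regular schedules, since nonmonotone step sizes improve the exponent of gradient descent [9].

In this paper we find the best superlinear exponent that predetermined tuning can reach on convex functions with Lipschitz Hessian. The weights are scalars, or scalar multiples of one matrix.

1. A large constant weight and the terminal times $N_k=\lfloor k/\ln^2(k+2)\rfloor$ give convergence on the whole class. The error at a nondegenerate minimizer is $\exp(-ck^2/\ln^2k)$ (Theorem 1).
2. In dimension at least two, no predetermined schedule with bounded weights can beat $\exp(-k^{2+o(1)})$ on quadratics unless it diverges on some strongly convex function in the class (Theorem 2). This is the main result.
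3. With a constant weight, nondecreasing terminal times must be $O(k)$ to avoid divergence, and the decreasing order of [1] needs a weight at least proportional to $N$ (Theorem 3).

The lower bound draws on two familiar ideas. One is to make selected long steps overshoot, as in lower bounds for gradient descent such as [10]. The other is to prescribe the Hessian at the iterates, as in [8]. We use narrow bumps of curvature to disable the medium steps that would repair an overshoot, and a second variable to start the instability at a chosen time.

Section II formulates the tuning problem. Section III gives the convergent schedule, Section IV proves the lower bounds, and Section V concludes.

## II. Tune the optimal control method by a predetermined schedule

We write $|\cdot|$ for the Euclidean norm. For $L,D>0$, let $\mathcal F(L,D)$ be the set of pairs $(f,x_0)$ such that $f:\mathbb R^n\to\mathbb R$ is convex, $\nabla^2f$ is $L$-Lipschitz in the operator norm, and $f$ has a minimizer $x_*$ with $|x_0-x_*|\le D$.

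A *schedule* is a sequence of weights $r_k>0$ and integer terminal times $N_k\ge0$. It may depend on $L$ and $D$, but not on $f$ or the iterates. With $H_k=\nabla^2f(x_k)$, the recursion of [1] is

$$
\begin{aligned}
&d_{k,0}=0,\qquad d_{k,i}=(r_kI+H_k)^{-1}\big(\nabla f(x_k)+r_kd_{k,i-1}\big),\quad 1\le i\le N_k+1,\\
&x_{k+1}=x_k-d_{k,N_k+1}.
\end{aligned}\tag{1}
$$

This is iterated Tikhonov regularization [13] of the Newton equation. For $N_k=0$ it is the Levenberg–Marquardt step. Put

$$
\tau_k=\frac{N_k+1}{r_k},\qquad T_k=\sum_{j<k}\tau_j .
$$

We call a schedule *divergent* on $\mathcal F(L,D)$ if $|x_k|\to\infty$ for some $(f,x_0)\in\mathcal F(L,D)$ with $f$ strongly convex and $C^\infty$.

**Remark 1.** Weight matrices $r_kR$ with a fixed $R\succ0$ reduce to (1) by the substitution $z=R^{1/2}x$. The results below therefore cover them, with constants that depend on $R$.

**Lemma 1.** *For convex $f$, the recursion (1) is $x_{k+1}=x_k-\varphi_k(H_k)\nabla f(x_k)$, where*

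$$
\varphi_k(h)=\frac{1-(1+h/r_k)^{-(N_k+1)}}{h},\qquad \varphi_k(0)=\tau_k .
$$

*For $h\ge0$,*

$$
\frac1{h+1/\tau_k}\le\varphi_k(h)\le\min\{\tau_k,1/h\}.\tag{2}
$$

*If $f$ is a quadratic with Hessian $0\prec H\preceq\mu I$, then*

$$
|x_k-x_*|\ge|x_0-x_*|\prod_{j<k}(1+\mu/r_j)^{-(N_j+1)}\ge|x_0-x_*|\,e^{-\mu T_k}.\tag{3}
$$

*Proof.* Unrolling (1) gives

$$
d_{k,i}=\sum_{l=1}^ir_k^{l-1}(r_kI+H_k)^{-l}\nabla f(x_k).\tag{4}
$$

This yields the formula for $\varphi_k$ and the upper bounds in (2). The lower bound follows from $(1+h/r_k)^{N_k+1}\ge1+\tau_kh$. For a quadratic, $x_{k+1}-x_*=(I+H/r_k)^{-(N_k+1)}(x_k-x_*)$, which gives (3). ∎

By (3), fast local convergence requires $T_k$ to grow fast. The rest of the paper determines how fast it can grow.

## III. The proposed schedule and convergence analysis

Consider the schedule

$$
r_k=r,\qquad N_k=\Big\lfloor\frac{k}{\ln^2(k+2)}\Big\rfloor .\tag{5}
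$$

Let $M_k=\sum_{j<k}(N_j+1)$. Then $M_k=rT_k\sim k^2/(2\ln^2k)$.

We treat the inner steps of (1) as perturbed proximal steps. Let $J=(I+r^{-1}\nabla f)^{-1}$ be the proximal map. It is nonexpansive and fixes $x_*$.

**Lemma 2.** *Let $y_i=J(y_{i-1}+\xi_i)$ for $1\le i\le M$, and put*

$$
E=|y_0-x_*|+\sum_{i=1}^M|\xi_i|,\qquad \delta=\max_{M/2\le i\le M}|\xi_i| .
$$

*Then $|y_i-x_*|\le E$ for all $i$, and*

$$
r^{-1}|\nabla f(y_M)|\le\frac{16E}{M}+(2+4\log_2M)\,\delta .
$$

*Proof.* The first claim follows from nonexpansiveness. Define $V_m(x)=|J^mx-x|/m$. This function is $(2/m)$-Lipschitz, and $V_m(x)\le2|x-x_*|/m$.

We first recall a classical estimate for the proximal point method (cf. [12]):

$$
|J^mx-J^{m-1}x|\le V_m(x).\tag{6}
$$

To prove it, let $z_i=J^ix$ and $a=|z_m-z_{m-1}|$. The lengths $|z_i-z_{i-1}|$ are nonincreasing, and $\nabla f(z_i)=r(z_{i-1}-z_i)$. Convexity gives $f(z_{i-1})-f(z_i)\ge ra^2$ for $i\le m$, and then

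$$
\langle z_{i-1}-z_i,z_i-z_m\rangle\ge\frac{f(z_i)-f(z_m)}r\ge(m-i)a^2 .
$$

Hence $|z_{i-1}-z_m|^2\ge|z_i-z_m|^2+(2(m-i)+1)a^2$. Summing over $i$ gives (6).

Since the lengths are nonincreasing, (6) implies $V_m(J^{2m}x)\le V_{2m}(x)$.

Now set $i_l=M+1-2^{l+1}$, and let $j\ge0$ be the largest integer with $i_j+1\ge M/2$. Then $i_j\ge0$ and $M/8<2^j\le M$. For $l<j$ and $m=2^l$, nonexpansiveness gives $|y_{i_l}-J^{2m}y_{i_{l+1}}|\le2m\delta$. Therefore

$$
V_m(y_{i_l})\le V_{2m}(y_{i_{l+1}})+4\delta .
$$

Chaining these inequalities yields $V_1(y_{M-1})\le2E/2^j+4j\delta$. Finally,

$$
r^{-1}|\nabla f(y_M)|=V_1(y_{M-1}+\xi_M)\le V_1(y_{M-1})+2\delta .\qquad∎
$$

**Theorem 1.** *There is an absolute constant $C_0$ such that the schedule (5) with $r\ge C_0LD$ satisfies, for every $(f,x_0)\in\mathcal F(L,D)$ and $k\ge1$,*

$$
|x_k-x_*|\le2D,\qquad|\nabla f(x_k)|\le\frac{17D}{T_k},\qquad f(x_k)-f(x_*)\le\frac{34D^2}{T_k}.\tag{7}
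$$

*If in addition $\nabla^2f(x_*)\succeq\mu I$ with $\mu>0$, then $|x_k-x_*|=O(\rho^{M_k})$ for every $\rho\in(r/(r+\mu),1)$.*

*Proof.* Let $s_k=\max_i|d_{k,i}|$. Put $y_{M_k+i}=x_k-d_{k,i}$, so that $y_{M_k}=x_k$. By (1),

$$
r(d_{k,i}-d_{k,i-1})=\nabla f(x_k)-H_kd_{k,i}.
$$

The right side differs from $\nabla f(x_k-d_{k,i})$ by at most $Ls_k^2/2$. Hence

$$
y_i=J(y_{i-1}+\xi_i),\qquad|\xi_i|\le\frac{Ls_k^2}{2r}\qquad(M_k<i\le M_{k+1}).\tag{8}
$$

We prove by induction that $s_k\le\Gamma D/(k+1)$, where $\Gamma$ is the absolute constant

$$
\Gamma=\max\Big\{2,\ 17\sup_{k\ge1}\frac{(k+1)(N_k+1)}{M_k}\Big\}.
$$

For $k=0$ we have $N_0=0$ and $|\nabla f(x_0)-H_0(x_0-x_*)|\le LD^2/2$. Thus $s_0\le D+LD^2/(2r)\le2D$ if $C_0\ge1$.

Let $k\ge1$ and assume the bound for all $j<k$. Put $\varepsilon=\Gamma^2LD/r$, and let $C_1,C_2,C_3$ denote absolute constants. Since $\sum_j(N_j+1)/(j+1)^2$ converges, (8) gives

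$$
\sum_{i\le M_k}|\xi_i|\le C_1\varepsilon D .
$$

An index $i\in[M_k/2,M_k]$ belongs to an iteration $j$ with $M_{j+1}\ge M_k/2$. By the asymptotics of $M_k$, the ratio $(j+1)/k$ is then bounded below by a positive absolute constant. So $|\xi_i|\le C_2\varepsilon D/k^2$ for these indices. Since $M_k(1+\ln M_k)=O(k^2)$, Lemma 2 gives

$$
r^{-1}|\nabla f(x_k)|\le(16+C_3\varepsilon)\frac D{M_k}.
$$

Choose $C_0$ so large that $C_1\varepsilon\le1$ and $C_3\varepsilon\le1$. The first two bounds in (7) follow, and the third follows from them by convexity. By (4),

$$
s_k\le\tau_k|\nabla f(x_k)|\le\frac{17D(N_k+1)}{M_k}\le\frac{\Gamma D}{k+1}.
$$

This completes the induction.

Suppose now that $\nabla^2f(x_*)\succeq\mu I$. The minimizer is unique, so (7) gives $e_k:=|x_k-x_*|\to0$. By Lemma 1,

$$
x_{k+1}-x_*=(I+H_k/r)^{-(N_k+1)}(x_k-x_*)+\varphi_k(H_k)\big(H_k(x_k-x_*)-\nabla f(x_k)\big).
$$

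Since $N_k\to\infty$, for large $k$ we obtain

$$
e_{k+1}\le\tfrac12\rho^{N_k+1}e_k+(L/\mu)e_k^2 .
$$

In particular $e_k=O(2^{-k})$. Since $N_k=o(k)$, it follows that $(L/\mu)e_k\le\frac12\rho^{N_k+1}$ eventually. From then on $e_{k+1}\le\rho^{N_k+1}e_k$. ∎

**Remark 2.** The proof of (7) also applies to the finite run $N_k=k$, $0\le k\le N$. The only change is that $C_1$ and $C_3$ acquire a factor $\ln(N+2)$. Thus (7) holds throughout this run once $r$ exceeds an absolute constant times $LD\ln(N+2)$.

## IV. The lower bound and divergence analysis

Throughout this section $n\ge2$.

Replace $f(x)$ by $af(x/b)$, multiply $x_0$ by $b$, and multiply the weights by $a/b^2$. Then $L$ is multiplied by $a/b^3$, while $D$ and the iterates are multiplied by $b$. The products $LD\tau_k$ do not change. In the proofs we may therefore assume $L=L_0$ and $D=12$, where $L_0\ge5$ is the absolute constant of Lemma 3.

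A *seed* is a pair $(f,x_0)$, with $f$ convex and $C^\infty$ on $\mathbb R^2$, such that

- $\nabla^2f\preceq2I$ and $\nabla^2f$ is $5$-Lipschitz;
- $|x_0|\le2$, and $f(x)>f(0)$ whenever $|x|>10$.

A seed makes a *jump of size $Y$ at time $K$* if $|x_K|=Y$ and $|x_k|\le Y/3$ for all $k<K$. We first show that one large jump causes divergence.

Fix a nondecreasing $C^\infty$ function $S$ with

$$
S=0\text{ on }(-\infty,-1],\qquad S(t)+S(-t)=1,\qquad S'\le S'(0)=1,\qquad|S''|\le2 .
$$

**Lemma 3.** *There is an absolute constant $L_0\ge5$ with the following property. Suppose that a seed makes a jump of size $Y$ at time $K$, and that*

$$
2^jY\ge60(1+1/\tau_{K+j})\qquad\text{for all }j\ge0.\tag{9}
$$

*Then the schedule is divergent on $\mathcal F(L_0,12)$.*

*Proof.* Regard $f$ as a function of the first two coordinates of $\mathbb R^n$, and put $f_\mu=f+\mu|x|^2/2$ with $0<\mu\le1$. Its minimizer has norm at most $10$. The first $K$ steps depend continuously on $\mu$. So for small $\mu$ the iterates of $f_\mu$ satisfy $Y_0:=|x_K|\ge0.9Y$ and $|x_k|\le Y_0/2$ for $k<K$.

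Let $\Omega(x)=\int_0^{|x|}S(4t-3)\,dt$. This function is smooth and convex. It vanishes for $|x|\le1/2$ and equals $|x|$ minus a constant for $|x|\ge1$. Its third derivative is bounded by an absolute constant times $|x|^{-2}$. Define

$$
\hat f(x)=f_\mu(x)+\sum_{j\ge0}Y_j^3\,\Omega(x/Y_j),\qquad Y_j=|x_{K+j}|,
$$

adding the $j$th term once $x_{K+j}$ is known. We show by induction that $Y_{j+1}\ge2Y_j$. Each new term then vanishes, with all its derivatives, at the earlier iterates, so the definition is consistent.

Let $p$ and $H$ be the gradient and Hessian at $x_{K+j}$ after the $j$th term is added. Put $e=x_{K+j}/Y_j$ and $\lambda=1/\tau_{K+j}$. By (9) and the induction hypothesis, $Y_j\ge54(1+\lambda)$. The added terms have total gradient $Ge$ with $G\ge Y_j^2$, and their Hessians annihilate $e$. Also $|\nabla f_\mu(x_{K+j})|\le3(Y_j+10)\le G/2$. Hence

$$
e^Tp\ge G/2,\qquad|p|\le3G/2,\qquad e^THe\le3 .
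$$

By (2) and the Cauchy–Schwarz inequality,

$$
|\varphi_{K+j}(H)p|\ge\frac{p^T(H+\lambda I)^{-1}p}{|p|}\ge\frac{(e^Tp)^2}{(3+\lambda)|p|}\ge\frac{Y_j^2}{18(1+\lambda)}\ge3Y_j .
$$

Thus $Y_{j+1}\ge2Y_j$.

The sum defining $\hat f$ is locally finite. Its third derivative at $x$ is bounded by an absolute constant times $\sum_{Y_j<2|x|}Y_j^2/|x|^2\le16/3$. This fixes $L_0$. Finally, $\hat f$ is strongly convex and has the same minimizer as $f_\mu$, which is within distance $12$ of $x_0$. ∎

We build seeds from ramps. A *ramp* with *window* $[z-w,z+w]$ and *rise* $\gamma\in[0,w^2]$ is the function $v\mapsto\gamma S((v-z)/w)$. Its derivative lies in $[0,\gamma/w]$, and its second derivative is bounded by $2$.

For $0<g\le1/2$, define $c_g$ by

$$
c_g(0)=0,\qquad c_g'(u)=-g+2gS(u-2).
$$

Then $c_g$ is convex, $|c_g'|\le g$, and $c_g'=-g$ on $(-\infty,1]$. Moreover $c_g(u)\ge g(|u|-4)$.

**Lemma 4.** *If $Y=\tau_k/\max\{T_k,2\}\ge3$, then some seed makes a jump of size $Y$ at time $k+1$.*

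*Proof.* Take $g=1/\max\{T_k,2\}$, $f(u,v)=c_g(u)+v^2/2$ and $x_0=(-gT_k,0)$. This is a seed, since $f\ge g(|u|+v^2-4)$. Its iterates are $x_j=(g(T_j-T_k),0)$ for $j\le k+1$. ∎

The next lemma shows that small ramps can cut every step size in a block down to a chosen level $\eta$, while keeping the gradient within a factor of two.

**Lemma 5.** *Let $a\le b$ be integers and $g,\eta>0$. Put $\sigma=\sum_{j=a}^{b-1}\min\{\tau_j,\eta\}$, and assume $g\eta^2\ge4+\sigma/\eta$. Then there are points $2g\sigma\ge y_a\ge\dots\ge y_b=0$ and a function $\psi$ with $g\le\psi\le2g$ such that*

$$
y_{j+1}=y_j-\varphi_j(\psi'(y_j))\,\psi(y_j)\qquad(a\le j<b).\tag{10}
$$

*The function $\psi-g$ is a sum of ramps of half-width $1/\eta$ and rise $1/\eta^2$. Their windows lie in $[0,y_a+1/\eta]$ and have disjoint interiors.*

*Proof.* Start with $\psi\equiv g$ and $y_b=0$, and work backward in $j$. We add one ramp, centered at $y_j$, for each $j$ with $\tau_j>\eta$. There are at most $\sigma/\eta$ such indices. The total rise is therefore at most $\sigma/\eta^3\le g$, and $g\le\psi\le2g$ at every stage.

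If $\tau_j\le\eta$, leave $\psi$ unchanged. By (2) and the intermediate value theorem, (10) has a solution $y_j\in[y_{j+1},y_{j+1}+2g\tau_j]$.

If $\tau_j>\eta$, set

$$
y_j=y_{j+1}+\varphi_j(1/\eta)\Big(\psi(+\infty)+\frac1{2\eta^2}\Big),
$$

and then add the ramp centered at $y_j$. By (2), $\eta/2\le\varphi_j(1/\eta)\le\eta$. Hence

$$
2/\eta\le g\eta/2\le y_j-y_{j+1}\le2g\eta .
$$

The new window thus lies to the right of all points and windows already constructed, so the equations already obtained remain valid. At $y_j$ the new ramp has value $1/(2\eta^2)$ and derivative $1/\eta$. This gives (10).

In both cases $y_j-y_{j+1}\le2g\min\{\tau_j,\eta\}$, so $y_a\le2g\sigma$. ∎

We now link several long steps together.

**Lemma 6.** *Let $A\ge100$, $0<\eta\le\theta$ and $q\ge1$. Let $b_0<\dots<b_q$ be indices with $\tau_{b_i}\ge\theta$, let $\mathcal I$ be the set of the other indices between $b_0$ and $b_q$, and let $T\ge T_{b_1}$. Assume*

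$$
\sum_{j\in\mathcal I}\min\{\tau_j,\eta\}\le\frac\theta{4A},\qquad\sum_{j\in\mathcal I}\tau_j\le\frac{A\theta}{64},\qquad\eta^3\ge64A^2\theta T.\tag{11}
$$

*If $Y=(A/2)^q\theta/(AT)\ge4$, then some seed makes a jump of size at least $Y$.*

*Proof.* Put $X_0=\theta/(AT)$. Since $T\ge\theta$, we have $X_0\le1/A$. By (11),

$$
X_0\eta^3\ge64A\theta^2,\qquad\text{and so}\qquad X_0\theta\ge X_0\eta\ge64A.\tag{12}
$$

We will define increasing numbers $X_i$. Write $g_i=AX_i/\theta$ and $g=g_0=1/T$. By (12), $g_i\le X_i^2/64$.

*Step 1: a growing orbit in one variable.* We construct a nondecreasing function $\Psi$ and an orbit

$$
v_{b_0+1}=X_0,\qquad v_{k+1}=v_k-\varphi_k(\Psi'(v_k))\Psi(v_k)\qquad(b_0<k\le b_q).\tag{13}
$$

With $X_i=|v_{b_i+1}|$, the orbit will satisfy, for $0\le i<q$,

$$
\frac{X_i}2\le|v_k|\le X_i\quad(b_i<k\le b_{i+1}),\qquad X_{i+1}\ge\frac{\tau_{b_{i+1}}g_i}2\ge\frac A2X_i .\tag{14}
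$$

Start with $\Psi(v)=-g+2gS(4v/X_0)$. At the beginning of stage $i$ we maintain two properties: $|\Psi|\le g_i$, and all windows and earlier orbit points lie in $[-X_i/4,X_i/4]$. Both hold for $i=0$.

Suppose $v_{b_i+1}=X_i$. The case $v_{b_i+1}=-X_i$ reduces to this one by the reflection $\Psi(v)\mapsto-\Psi(-v)$.

First add a ramp with window $[X_i/4,X_i/2]$ that raises $\Psi(+\infty)$ to exactly $g_i$. Its rise is at most $g_i\le(X_i/8)^2$, as required.

Next apply Lemma 5 with $a=b_i+1$, $b=b_{i+1}$ and slope $g_i$. Its hypothesis holds because $\sigma\le\theta/(4A)$ and, by (12), $g_i\eta^2\ge64A^2\theta/\eta$. It gives $y_a\le2g_i\sigma\le X_i/2$. Translate its points and ramps by $X_i-y_a$, and add the ramps to $\Psi$. Their windows lie in $[X_i/2,2X_i]$.

The orbit now stays in $[X_i/2,X_i]$ through time $b_{i+1}$. At that time $\Psi=g_i$ and $\Psi'=0$. The next step goes left by $\tau_{b_{i+1}}g_i\ge AX_i$, which proves (14). Since $X_{i+1}\ge50X_i$ and $|\Psi|\le2g_i\le g_{i+1}$, the two properties hold at the next stage.

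The windows have disjoint interiors, so the final function satisfies

$$
0\le\Psi'\le\max\{8A/\theta,1/\eta\}\le\tfrac18,\qquad|\Psi''|\le2,\qquad g\le\Psi(X_0)\le2g .
$$

*Step 2: the seed.* The variable $v$ must wait at $X_0$ until time $b_0+1$. To arrange this, we let a second variable $u$ move part of the central ramp. Define $W$ and $F$ by $W(0)=F(0)=0$ and

$$
W'(v)=\Psi(X_0)S(4v/X_0),\qquad F'=\Psi-W' .
$$

Both are convex, since $0\le\Psi(X_0)\le2g$. Also $F'(X_0)=0$. With $\kappa=2/A$, put

$$
f(u,v)=c_g(u)+F(v)+W(v+\kappa u),\qquad x_0=(-gT_{b_0+1},X_0).
$$

The bounds on the ramps give $\nabla^2f\preceq2I$ and a Hessian Lipschitz constant at most $2+2(1+\kappa^2)^{3/2}\le5$. Clearly $|x_0|\le2$. Moreover,

$$
F(v)+W(v)\ge g(|v|-1),\qquad|W(v+\kappa u)-W(v)|\le g|u|/2 .
$$

Hence $f\ge g(|u|/2+|v|-5)$, while $f(0)=0$. So $(f,x_0)$ is a seed.

*Step 3: its iterates.* Write $x_k=(u_k,v_k)$. For $k\le b_0$, induction gives

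$$
u_k=-g(T_{b_0+1}-T_k)\le-g\theta=-AX_0,\qquad v_k=X_0 .
$$

Indeed, at such a point $v+\kappa u\le-X_0$, so the gradient is $(-g,0)$ and the Hessian is $\operatorname{diag}(0,F''(X_0))$. Thus $x_{b_0+1}=(0,X_0)$.

We claim that for $b_0<k\le b_q$, the numbers $v_k$ and $v_k+\kappa u_k$ have the same sign and have modulus at least $X_0/4$. Whenever this holds, we have at $x_k$

$$
\partial_vf=\Psi(v_k),\qquad|\partial_uf|\le2g,\qquad\nabla^2f=\operatorname{diag}(c_g''(u_k),\Psi'(v_k)).
$$

Then $v_{k+1}$ is given by (13), and $|u_{k+1}-u_k|\le2g\tau_k$. We can therefore prove the claim by induction on $k$.

For $k\le b_1$, we have $\partial_uf=-g+\kappa\Psi(X_0)\in[-g,0]$ as long as $u\le1$. Hence $0\le u_k\le gT_k\le1$, and the claim follows from $v_k\ge X_0/2$.

For $b_i<k\le b_{i+1}$ with $i\ge1$, (14) gives $g\theta=AX_0\le2X_i$ and $g\tau_{b_l}\le2X_l$ for $1\le l\le i$. With (11), this yields

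$$
\kappa|u_k|\le\frac{4g}A\Big(\frac{A\theta}{64}+\sum_{l=1}^i\tau_{b_l}\Big)\le\frac{X_i}8+\frac8A\sum_{l=1}^iX_l\le\frac{X_i}4 .
$$

Since $|v_k|\ge X_i/2$, the claim follows.

The last bound also gives $|u_k|\le AX_i/8\le X_q/4$. Since $X_q\ge Y\ge4$, every $k\le b_q$ satisfies $|u_k|\le X_q/4$ and $|v_k|\le X_q/50$. As $|x_{b_q+1}|\ge X_q$, the seed makes the required jump. ∎

It remains to find such a group of steps in an arbitrary schedule that grows too fast.

**Theorem 2.** *Let $n\ge2$ and $L,D>0$. Suppose that a schedule has bounded weights and is not divergent on $\mathcal F(L,D)$. Then*

$$
T_k\le k^{2+o(1)}.\tag{15}
$$

*Consequently, on every positive definite quadratic,*

$$
|x_k-x_*|\ge\exp(-k^{2+o(1)})\,|x_0-x_*| .\tag{16}
$$

*If the terminal times are also bounded, the factor in (16) can be replaced by $\exp(-O(k\ln k))$.*

*The same conclusions hold for unbounded weights if $|x_k-x_*|$ is bounded uniformly over $k$ and over the smooth strongly convex members of $\mathcal F(L,D)$.*

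*Proof.* Under either hypothesis, all jumps of seeds have size at most some $Y_*\ge3$. For bounded weights this follows from Lemma 3, since $1/\tau_k\le r_k$. Under the second hypothesis it follows by adding a small quadratic to the seed, as in the proof of that lemma.

Lemma 4 now gives $\tau_k\le Y_*\max\{T_k,2\}$, and hence

$$
T_{k+1}+2\le(1+Y_*)(T_k+2).\tag{17}
$$

Fix $\epsilon\in(0,1)$ and put $q=1+\lceil3/\epsilon^2\rceil$. Suppose that $T:=T_K\ge K^{2+11\epsilon}$ for arbitrarily large $K$. Below, $c$ denotes positive constants independent of $K$.

*Step 1: choice of the level $\theta$.* Let $t_1\ge\dots\ge t_K$ be the numbers $\tau_0,\dots,\tau_{K-1}$ in decreasing order. Apply (17) at the $q$ largest steps, and use $T_{k+1}=T_k+\tau_k$ at the others. This gives

$$
T+2\le(1+Y_*)^q\Big(2+\sum_{j>q}t_j\Big).
$$

Thus $\sum_{j>q}t_j\ge cT$ for large $K$.

Choose $m\in\{q+1,\dots,K\}$ to maximize $m^{1+\epsilon}t_m$, and put $\theta=t_m$. Then

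$$
t_j\le\theta(m/j)^{1+\epsilon}\qquad(j>q).\tag{18}
$$

Summing over $j>q$ gives $cT\le\theta K^{1+\epsilon}/\epsilon$, and so

$$
\theta\ge cTK^{-1-\epsilon}.\tag{19}
$$

Put $\eta=\theta K^{-\epsilon(1+\epsilon)}$. Comparing (18) with an integral gives

$$
\sum_{j>m}t_j\le\frac{m\theta}\epsilon,\qquad
\sum_{j>m}\min\{t_j,\eta\}\le\int_0^\infty\min\{\theta(m/s)^{1+\epsilon},\eta\}\,ds\le\frac{2m\theta}{\epsilon}K^{-\epsilon^2}.\tag{20}
$$

*Step 2: choice of the group.* Mark the $m$ times that correspond to $t_1,\dots,t_m$. In chronological order, form $\lfloor m/(q+1)\rfloor\ge m/(2q+2)$ disjoint groups of $q+1$ consecutive marked times. The sets of unmarked times inside these groups are disjoint. By (20), some group $b_0<\dots<b_q$, with set $\mathcal I$ of unmarked times, satisfies

$$
\sum_{j\in\mathcal I}\Big(\tau_j+K^{\epsilon^2}\min\{\tau_j,\eta\}\Big)\le\Lambda\theta,\qquad\Lambda=\frac{6(q+1)}\epsilon .
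$$

*Step 3: application of Lemma 6.* Take $A=K^{\epsilon^2}/(4\Lambda)$. The first condition in (11) holds. The second condition and $A\ge100$ hold for large $K$. So does the third, since by (19)

$$
\frac{\eta^3}{\theta T}\ge\frac{\theta^2}{T}K^{-6\epsilon}\ge cTK^{-2-8\epsilon}\ge cK^{3\epsilon}\ge64A^2 .
$$

Lemma 6 therefore gives a jump of size at least

$$
\Big(\frac A2\Big)^q\frac\theta{AT}\ge cK^{\epsilon^2(q-1)-1-\epsilon}\ge cK .
$$

This exceeds $Y_*$ for large $K$, a contradiction. Since $\epsilon$ was arbitrary, (15) holds.

The bound (16) follows from (3). If $N_j\le\bar N$ for all $j$, then $1/r_j\le T_k$ for $j<k$ shows that the product in (3) is at least

$$
(1+\mu T_k)^{-(\bar N+1)k}=\exp(-O(k\ln k)).\qquad∎
$$

**Remark 3.** On a fixed positive definite quadratic, the schedules of Theorem 2 need at least $(\ln(1/\varepsilon))^{1/2-o(1)}$ iterations to reach relative error $\varepsilon$. Schedule (5) needs $(\ln(1/\varepsilon))^{1/2+o(1)}$. In particular, none of these schedules has convergence order greater than one. The restriction to predetermined schedules is essential, since the feedback rule $r_k\propto|\nabla f(x_k)|^{1/2}$, $N_k=0$, converges on strongly convex functions with local order $3/2$ [4].

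**Remark 4.** Theorems 1 and 2 also show what the terminal time contributes. Lowering the weight with a bounded terminal time gives at best $\exp(-O(k\ln k))$. Lengthening the terminal time reaches $\exp(-ck^2/\ln^2k)$ with the same number of gradient and Hessian evaluations.

For the orderings used in [1] and [2], the $o(1)$ can be removed.

**Theorem 3.** *There is an absolute constant $C$ such that, for $n\ge2$, a schedule is divergent on $\mathcal F(L,D)$ in each of the following cases.*

*(a) The sequence $\tau_k$ is nondecreasing, and $LD\tau_k\ge C(k+1)$ for some $k$.*

*(b) The weight is a constant $r$, the terminal times $N,N-1,\dots,0$ are repeated periodically, and $LD(N+1)\ge Cr$.*

*Proof.* (a) For large $C$, the normalization gives $\tau_k\ge640000(k+1)$. Apply Lemma 6 with

$$
A=100,\qquad\eta=\theta=\tau_k,\qquad b_i=k+i,\qquad T=T_{k+1}\le(k+1)\tau_k .
$$

The set $\mathcal I$ is empty, and (11) holds for every $q$. Take $q$ so large that the jump has size at least $60(1+1/\tau_0)$. Then Lemma 3 applies.

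(b) For large $C$, the normalization gives $\tau_0\ge240$. Lemma 4 provides a jump of size $\tau_0/2\ge120$ at time $1$. The schedule satisfies $\tau_j\ge\tau_0/(j+1)$ for all $j$. Hence (9) holds, and Lemma 3 applies. ∎

**Remark 5.** In case (b) the growth begins at the first step, so it already affects a single run of Algorithm 1 of [1]. Avoiding it requires $r>LD(N+1)/C$. By (3), one run then leaves a relative error of at least $\exp(-C\mu(N+2)/(2LD))$ on a quadratic with Hessian $0\prec H\preceq\mu I$. This is only a linear rate in $N$. By Remark 2, the same terminal times in increasing order need a weight of order only $LD\ln N$.

## V. Conclusion

We have shown that the exponent $2$ in the superlinear rate of the OCP method is the best possible for predetermined tuning without divergence. This holds for convex functions with Lipschitz Hessian in dimension at least two, with weights that are bounded multiples of one matrix. Slowly increasing terminal times attain this exponent, and no irregular schedule can exceed it.

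The bounds do not match in their lower-order factors. In particular, we have not decided whether the infinite schedule $N_k=k$, with $r$ a large multiple of $LD$, converges on the whole class. The lower bound also leaves open functions of one variable and weight matrices whose shape changes with $k$.
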